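# How many random factors make a stochastic program with complementarity constraints differentiable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic mathematical programs with smooth data and strongly monotone complementarity constraints, in which $l$ random factors with a smooth compactly supported density enter the constraints through an additive shock. We ask for the least $l$ such that one shock, fixed in advance, makes the expected objective continuously differentiable for every program in a given class. For linear shocks, and programs whose $n$ lower level variables interact along a graph and through a common price, we prove that this number is the treedepth of the graph. Higher order smoothness leads to a related graph parameter, which gives the required number exactly for the probabilities of the active sets and within a factor of two for the objective. If nonlinear shocks are allowed and the lower level Jacobian is symmetric, the number needed for continuous differentiability is the clique number or one more. For programs with arbitrary interactions and condition number below $\kappa$, it is exactly $\lceil n(1-\kappa^{-2})\rceil$, for linear and nonlinear shocks alike.

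**Key words.** stochastic mathematical programs with complementarity constraints, differentiability, lower bounds, treedepth, condition number

**AMS subject classifications.** 90C15, 90C31, 90C33, 05C50

## 1. Introduction.

In a mathematical program with complementarity constraints, the lower level equilibrium is usually a nonsmooth function of the upper level decision. In a leader-follower market, for instance, a kink appears whenever a follower starts or stops producing. When the data are random, the kinks move with the scenario, and taking the expectation may remove them.

De Wolf and Smeers [6] studied a leader-follower market with random demand, and Patriksson and Wynter [12] formulated general stochastic programs with equilibrium constraints. Xu [15] treated strongly monotone complementarity constraints with continuously distributed data. He showed that the expected objective is differentiable when the degenerate scenarios have measure zero [15, Proposition 2.7]. He then verified this hypothesis for a Stackelberg–Nash–Cournot market with linear demand [15, Proposition 2.8]. In that market a *single* demand shock gives differentiability, whatever the number of followers and whatever their smooth convex costs.

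In this paper we determine how far that conclusion extends. We consider the program

$$
\begin{array}{ll}
\min & E(x):=\displaystyle\int_{\mathbb R^l} f(x,y(x,t),t)\rho(t)\,dt\\[2mm]
\text{s.t.} & x\in\mathcal X\subset\mathbb R^m,\\
& y(x,t)\ \text{ solves }\ 0\le y\perp F(x,y,t):=H(x,y)+\varphi(t)\ge0 .
\end{array}\tag{1}
$$

Throughout, $f$, $H:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ and $\varphi:\mathbb R^l\to\mathbb R^n$ are smooth, meaning $C^\infty$, and $\rho$ is a smooth density with compact support $\mathcal T$. The mapping $H$ is uniformly strongly monotone in $y$: for some $\alpha>0$ we have $u^T\nabla_yH(x,y)u\ge\alpha\|u\|^2$ for all $x,y,u$. We call $\varphi$ a *shock with $l$ factors*. It is *linear* if $\varphi(t)=Dt$ with $D\in\mathbb R^{n\times l}$.

A shock is *$C^r$-regularizing* for a class of mappings $H$ if $E\in C^r(\mathbb R^m)$ for every $H$ in the class and all $f$ and $\rho$. Thus the shock is fixed before the other data, as in Xu's example.

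Let $\Gamma$ be a graph on $V=\{1,\dots,n\}$ and let $e=(1,\dots,1)^T$. Our main class $\mathcal H(\Gamma)$ consists of the mappings

$$H(x,y)=G(x,y)-p(x,e^Ty)\,e.\tag{2}$$

Here $G$ is smooth and uniformly strongly monotone in $y$, with $\partial G_i/\partial y_k\equiv0$ for distinct nonadjacent $i,k$. The scalar function $p$ is smooth and nonincreasing in its last argument. One may think of $p$ as a market price and of the edges as cost spillovers between followers. Xu's market corresponds to a graph without edges. We prove the following.

(a) The least number of factors of a *linear* $C^1$-regularizing shock for $\mathcal H(\Gamma)$ is the treedepth $\operatorname{td}(\Gamma)$. Every linear shock with fewer factors fails on a program with scalar $x$, linear $f$, affine $H$ and arbitrarily weak symmetric interactions (Theorem 3.4).

(b) The least number of linear factors that makes the probabilities of all active sets $C^{r-1}$ throughout $\mathcal H(\Gamma)$ is

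$$\tau_r(\Gamma):=\min_{S\subset V}\big(|S|+r\operatorname{td}(\Gamma-S)\big).\tag{3}$$

The least number that makes $E$ of class $C^r$ lies between $\tau_r(\Gamma)/2$ and $\tau_r(\Gamma)$ (Theorem 3.4).

(c) Nonlinear shocks can be much more efficient. For the members of $\mathcal H(\Gamma)$ with symmetric Jacobian, the least number of factors giving $C^1$ is the clique number or one more (Theorem 4.2). On a square grid, three nonlinear factors then do the work of about $\sqrt n$ linear ones.

(d) For all mappings with condition number below $\kappa$, the least number of factors giving $C^1$ is $\lceil n(1-\kappa^{-2})\rceil$, and nonlinear shocks do not help. For large $n$, a further $\varepsilon n$ factors give smoothness of order proportional to $n$ (Theorem 5.1).

The earlier results known to us give sufficient conditions. Qi, Shapiro, and Ling [13] studied the differentiability of integral functions, and Shapiro and Xu [14] studied the structure of the equilibrium and the integrand in programs such as (1). Burtscheidt, Claus, and Dempe [3] obtained differentiability for linear bilevel programs with an absolutely continuous random right-hand side, which corresponds here to $l=n$. Jiang, He, Hong, and Zhang [10] studied lower level regularity under generic perturbations of the data. We know of no earlier lower bound on the number of factors needed for a whole class of programs.

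Several of our tools are borrowed. That integration across a kink increases smoothness is familiar from box splines [2] and from the work of Griebel, Kuo, and Sloan [7]. The parameter count in section 4 is of the kind associated with Hilbert's thirteenth problem [8]. The trace argument in section 5 is the one used by Cohen, Dahmen, and DeVore [4] for the $\ell_2$ null space property in compressed sensing.

Section 2 derives a sufficient condition for smoothness in terms of $\ker D^T$. Section 3 constructs the counterexamples and proves (a) and (b). Sections 4 and 5 prove (c) and (d). Two calculations are placed in the appendix.

## 2. Reformulation and a smoothness condition.

We write $\|\cdot\|$ for the 2-norm, $e_k$ for the $k$th unit vector, $s_+=\max(s,0)$, and $\operatorname{supp}v=\{k:v_k\ne0\}$. A positive definite matrix need not be symmetric.

### 2.1. Pieces of the lower level equilibrium.

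By strong monotonicity, $y(x,t)$ exists and is unique. For $y=y(x,t)$ and $y'=y(x',t')$, complementarity gives $(F(x,y,t)-F(x',y',t'))^T(y-y')\le0$. Hence
$$\alpha\|y-y'\|\le\|F(x',y',t')-F(x,y',t)\|,$$
and $y(\cdot,\cdot)$ is locally Lipschitz.

For $A\subset V$, let $y^A(x,t)$ solve $F_A(x,y,t)=0$, $y_{V\setminus A}=0$. A continuous strongly monotone mapping of a Euclidean space is a bijection, so $y^A$ is defined everywhere. It is smooth by the implicit function theorem. Put

$$
g^A_k(x,t)=\begin{cases}y_k^A(x,t),&k\in A,\\ F_k(x,y^A(x,t),t),&k\notin A.\end{cases}
$$

If $g^A(x,t)\ge0$, then $y(x,t)=y^A(x,t)$. This inequality always holds for $A=\operatorname{supp}y(x,t)$, which we call the *active set*. Let $P_A(x)$ be the probability that the active set is $A$.

We call $F$ *nondegenerate* if $\{t:g_k^A(x,t)=0\}$ has Lebesgue measure zero for all $x$, $A$ and $k$.

### 2.2. Smoothness of the objective function.

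We begin with a version of [15, Proposition 2.7].

PROPOSITION 2.1. *If $F$ is nondegenerate, then $E\in C^1$, and*

$$
P_A(x)=\int\mathbf 1_{\{g^A>0\}}\,\rho\,dt,\qquad
\nabla E(x)=\sum_{A\subset V}\int\mathbf 1_{\{g^A>0\}}\,\nabla_x\big[f(x,y^A(x,t),t)\big]\,\rho\,dt.\tag{4}
$$

*Proof.* Fix $x$. For almost every $t$, the active set is the only $A$ with $g^A(x,t)>0$, and $y=y^A$ near $(x,t)$. Since $y$ is locally Lipschitz and $\mathcal T$ is compact, dominated convergence gives (4). For almost every $t$, each integrand in (4) is continuous at $x$. Hence $\nabla E$ is continuous. ∎

Higher derivatives depend on how the boundaries of the regions in (4) meet.

LEMMA 2.2. *Let $\Omega\subset\mathbb R^m\times\mathbb R^l$ be open, let $a\in C_c^\infty(\Omega)$, and let $g_1,\dots,g_n$ be smooth on $\Omega$. Let $r\ge1$. Suppose that at each point of $\Omega$ any $r$ or fewer of the gradients $\nabla_tg_k$ are linearly independent. Then*
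$$Z(x):=\int a(x,t)\prod_k\mathbf 1_{\{g_k(x,t)>0\}}\,dt$$
*is of class $C^{r-1}$.*

The proof is given in the appendix.

THEOREM 2.3. *Let $\varphi(t)=Dt$ and $r\ge1$. Suppose that for every Jacobian $M=\nabla_yH(x,y)$ and every nonzero $v\in\ker D^T$,*

$$v_k\,(M^Tv)_k\ne0\quad\text{for more than $r$ indices $k$}.\tag{5}$$

*Then $F$ is nondegenerate, $E\in C^r$, and $P_A\in C^{r-1}$ for all $A$.*

*Proof.* Let $\Pi$ be the coordinate projector onto $A$. Then $F(x,\Pi g^A,t)=(I-\Pi)g^A$. Differentiation in $t$ gives
$$\Lambda\,\nabla_tg^A=-D,\qquad \Lambda:=M\Pi-(I-\Pi),$$
where $M=\nabla_yH(x,y^A)$. The matrix $\Lambda$ is block triangular with diagonal blocks $M_{AA}$ and $-I$, so it is nonsingular.

Suppose that $w^T\nabla_tg^A=0$ with $w\ne0$. Then $v=\Lambda^{-T}w$ is a nonzero element of $\ker D^T$. Moreover $w_k=(M^Tv)_k$ for $k\in A$, and $w_k=-v_k$ for $k\notin A$. By (5), $w$ has more than $r$ nonzero entries.

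Thus any $r$ or fewer of the gradients $\nabla_tg_k^A$ are linearly independent. In particular none vanishes, so $F$ is nondegenerate. Now apply Lemma 2.2 to (4). ∎

### 2.3. An example.

In the market of [15, section 2.4], the inverse demand is $a-\beta(x+e^Ty)+\gamma t$ with $\beta,\gamma>0$, and follower $i$ has a smooth convex cost $c_i(y_i)$. The equilibrium conditions have the form (1), (2) with
$$G_i=\beta y_i+c_i'(y_i),\qquad p=a-\beta(x+e^Ty),\qquad D=-\gamma e .$$
A nonzero $v$ with $e^Tv=0$ has at least two nonzero entries, and $v_k(M^Tv)_k=(\beta+c_k'')v_k^2$. So (5) holds with $r=1$. This remains true if the costs depend on $x$.

One spillover between followers changes the conclusion. Take $n=2$, $\beta=\gamma=1$, and the costs $c_1=\frac12y_1^2+y_1y_2+(1-x)y_1$ and $c_2=y_1y_2$. Then
$$F_1=3y_1+2y_2+1-a-t,\qquad F_2=2y_1+2y_2+x-a-t .$$
For large $a$, follower 2 is active for all $x\in[0,2]$ and $t\in\mathcal T$. Since $F_1-F_2=y_1+1-x$, we obtain $y_1=(x-1)_+$ in every scenario. This kink survives the expectation.

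## 3. Linear shocks.

A *ranking* of a graph is a labeling of its vertices such that every nonempty connected induced subgraph has exactly one vertex with the largest label. The *treedepth* is the least number of labels in a ranking, and is zero for the graph with no vertices; see [11, Chapter 6] for equivalent definitions. Two properties are immediate. The treedepth of a graph is the largest treedepth of its components, and adding one vertex raises it by at most one.

For $v\in\mathbb R^n$, let $c(v)$ be the number of components of the subgraph of $\Gamma$ induced by $\operatorname{supp}v$. We consider the condition

$$c(v)>r\quad\text{for every nonzero }v\in\ker D^T.\tag{$\mathrm S_r$}$$

### 3.1. Supports of kernel vectors.

PROPOSITION 3.1. *If $D$ satisfies $(\mathrm S_r)$ and $e\in\operatorname{range}D$, then* (5) *holds for every $H\in\mathcal H(\Gamma)$.*

*Proof.* Let $0\ne v\in\ker D^T$ and $B=\nabla_yG$. Since $e^Tv=0$, we have $M^Tv=B^Tv$. For each component $C$ of the support of $v$,
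$$\sum_{k\in C}v_k(B^Tv)_k=v_C^TB_{CC}^Tv_C>0 .$$
So each component supplies an index for (5). ∎

The next result shows that a kernel vector with few components limits the smoothness.

PROPOSITION 3.2. *Suppose that $\ker D^T\ne\{0\}$, and let $j$ be the least value of $c(v)$ over its nonzero elements. Let $\rho$ and $\varepsilon\in(0,1)$ be given. Then there is an affine mapping $H(x,y)=My+bx+q$ in $\mathcal H(\Gamma)$, with $m=1$, $M$ symmetric positive definite, and*

$$|M_{ik}|\le\varepsilon\sqrt{M_{ii}M_{kk}}\qquad(i\ne k),\tag{6}$$

*and there is a product $f$ of $j$ coordinates of $y$, such that*

(i) *if $j=1$, then $E(x)=x_+$ for $|x|\le1$;*

(ii) *in general $E\notin C^{2j-1}$, and $P_U\notin C^{j-1}$ for some $U\subset V$.*

*Proof.* Take $v\in\ker D^T$ with $c(v)=j$, and put $U=\operatorname{supp}v$. Choose a rooted spanning tree in each component of $U$. Let $J$ be the set of roots and $W=U\setminus J$. For $k\in W$, let $\pi(k)$ be its parent and $d(k)$ its distance from the root. Define the symmetric matrix $M$ by

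$$
u^TMu=\sum_{k\in J}\frac{u_k^2}{v_k^2}+\sum_{k\in W}\varepsilon^{2d(k)}\Big(\frac{u_k}{v_k}-\frac{u_{\pi(k)}}{v_{\pi(k)}}\Big)^2+\sum_{k\notin U}u_k^2 .
$$

It is positive definite, and its nonzero off-diagonal entries correspond to tree edges. For $i=\pi(k)$,
$$|M_{ik}|=\frac{\varepsilon^{2d(k)}}{|v_iv_k|},\qquad M_{kk}\ge\frac{\varepsilon^{2d(k)}}{v_k^2},\qquad M_{ii}\ge\frac{\varepsilon^{2d(k)-2}}{v_i^2},$$
which gives (6).

For $k\in J$, let $v^k$ agree with $v$ on the component rooted at $k$ and vanish elsewhere. All the differences in the middle sum vanish at $u=v^k$. Hence $Mv^k=e_k/v_k$.

Fix a root $k_0$ and a point $t_0$ with $\rho(t_0)>0$. For a large constant $R$, define $H$ through

$$F(x,y,t)=M\Big(y-xe_{k_0}-R\sum_{k\in W}e_k\Big)+R\sum_{k\notin U}e_k+D(t-t_0).$$

For $k\in J$ and all $y$, we then have

$$v_k\,(v^k)^TF(x,y,t)=y_k-\ell_k(x,t),\qquad \ell_k(x,t):=x\,\delta_{kk_0}-v_k\,(v^k)^TD(t-t_0).\tag{7}$$

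We claim that, for $|x|\le1$ and $t\in\mathcal T$, the equilibrium satisfies

$$y_k=(\ell_k)_+\ \ (k\in J),\qquad y_W>0,\qquad y_{V\setminus U}=0.\tag{8}$$

To verify this, define $y_J$ and $y_{V\setminus U}$ by (8), and define $y_W$ by $F_W=0$. The quantities $y_k-R$ for $k\in W$ and $F_k-R$ for $k\notin U$ are bounded independently of $R$. So $y_W>0$ and $F_{V\setminus U}>0$ for large $R$. For $k\in J$, (7) becomes $v_k^2F_k=(\ell_k)_+-\ell_k$, and therefore $0\le y_k\perp F_k\ge0$. This proves the claim.

Take $f=\prod_{k\in J}y_k$. If $j=1$, then $v^{k_0}=v\in\ker D^T$ and $\ell_{k_0}=x$, which proves (i). Part (ii) is deduced from (8) in the appendix. ∎

### 3.2. The least rank.

It remains to find how small the rank of $D$ can be under $(\mathrm S_r)$. Recall the number $\tau_r(\Gamma)$ from (3).

THEOREM 3.3. *Every matrix $D$ satisfying $(\mathrm S_r)$ has rank at least $\tau_r(\Gamma)$. There is a matrix with exactly $\tau_r(\Gamma)$ columns which satisfies $(\mathrm S_r)$ and has $e$ in its range.*

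*Proof. Lower bound.* We use induction on the number of vertices, the case of no vertices being trivial. Condition $(\mathrm S_r)$ passes to any induced subgraph together with the corresponding rows of $D$.

Suppose first that $\Gamma$ has at most $r$ components. Then no element of $\ker D^T$ has full support. A real vector space is not a finite union of proper subspaces, so some coordinate $k$ vanishes on all of $\ker D^T$. This means that row $k$ is not in the span of the other rows. By induction,
$$\operatorname{rank}D\ge1+\tau_r(\Gamma-k)\ge\tau_r(\Gamma).$$

Suppose next that $\Gamma$ has more than $r$ components. Let $\Gamma'$ be the union of $r$ components with the largest treedepths, and let $h_0$ be the smallest of these $r$ treedepths. By induction, $\operatorname{rank}D\ge\tau_r(\Gamma')$. Among the sets attaining $\tau_r(\Gamma')$, choose $S$ of least cardinality.

We claim that $\operatorname{td}(\Gamma'-S)\ge h_0$. Otherwise $S$ meets each of the $r$ components of $\Gamma'$. Restore one vertex of $S$ to each component. This lowers $|S|$ by $r$ and raises $\operatorname{td}(\Gamma'-S)$ by at most one. The smaller set therefore also attains $\tau_r(\Gamma')$, which is a contradiction.

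The components outside $\Gamma'$ have treedepth at most $h_0$. Hence $\operatorname{td}(\Gamma-S)=\operatorname{td}(\Gamma'-S)$, and so $\tau_r(\Gamma)\le\tau_r(\Gamma')\le\operatorname{rank}D$.

*Construction.* Let $S$ attain (3), and fix a ranking of $\Gamma-S$ with $\operatorname{td}(\Gamma-S)$ labels. Give each $k\in S$ the column $e_k$. Give each label a block of $r$ columns, in which row $k$ is $(1,k,\dots,k^{r-1})$ if $k$ has that label and is zero otherwise. The columns $e_k$, $k\in S$, and the first columns of the blocks add up to $e$.

Let $0\ne v\in\ker D^T$. Then $v_S=0$. Consider the largest label occurring in $\operatorname{supp}v$. Any $r$ distinct Vandermonde rows are independent, so this label occurs more than $r$ times in $\operatorname{supp}v$. It occurs at most once in each component of the support. Thus $c(v)>r$. ∎

### 3.3. The number of factors.

THEOREM 3.4. *Let $\Gamma$ be a graph on $V$, let $r\ge1$, and consider linear shocks.*

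(i) *A $C^1$-regularizing shock for $\mathcal H(\Gamma)$ with $l$ factors exists if and only if $l\ge\operatorname{td}(\Gamma)$. If $l<\operatorname{td}(\Gamma)$, then for every $D\in\mathbb R^{n\times l}$, every $\rho$ and every $\varepsilon\in(0,1)$ there are a linear $f$ and an affine $H\in\mathcal H(\Gamma)$, with $m=1$ and a symmetric Jacobian satisfying* (6), *such that $E(x)=x_+$ on $[-1,1]$.*

(ii) *A shock with $l$ factors for which all $P_A$ are $C^{r-1}$, for every $H\in\mathcal H(\Gamma)$ and every $\rho$, exists if and only if $l\ge\tau_r(\Gamma)$.*

(iii) *The least number $l$ of factors of a $C^r$-regularizing shock for $\mathcal H(\Gamma)$ satisfies*
$$\tfrac12\tau_r(\Gamma)\le\tau_{\lceil r/2\rceil}(\Gamma)\le l\le\tau_r(\Gamma).$$

*Proof.* Since $\operatorname{td}(\Gamma)\le|S|+\operatorname{td}(\Gamma-S)$, we have $\tau_1=\operatorname{td}$. The existence statements follow from Theorem 3.3, Proposition 3.1 and Theorem 2.3, after adding zero columns if necessary.

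If $l<\tau_s(\Gamma)$, then $(\mathrm S_s)$ fails by Theorem 3.3, so Proposition 3.2 applies with $j\le s$. Take $s=1$ for (i) and $s=r$ for (ii). For (iii) take $s=\lceil r/2\rceil$, so that $2j-1\le r$. The first inequality in (iii) is clear from (3). ∎

For $r\ge2$ we have not closed the gap in (iii).

The treedepth is $1$ for a graph without edges, $\lceil\log_2(n+1)\rceil$ for a path, of order $\sqrt n$ for a square grid, and $n$ for a complete graph [11]. So no bounded number of linear factors suffices even for spillovers along a line. By (i) and [1], computing the least number of linear factors from $\Gamma$ is NP-hard.

*Remark* 1. The order of the quantifiers matters. For one given affine $H$, the identity $\nabla_tg^A=-\Lambda^{-1}D$ shows that almost every single column $D$ makes $F$ nondegenerate. Such genericity gives no uniform estimate. If the data of affine programs converge to those in (i), their objectives converge uniformly to $x_+$ on $[-1,1]$, so their derivatives have no common modulus of continuity.

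The same threshold governs the error of implicit smoothing. The smoothed min-function in [15, section 4] replaces $y(x,t)$ by the unique $\tilde y>0$ with $\tilde y_kF_k(x,\tilde y,t)=\mu^2/4$ for all $k$. Let $\tilde E(x,\mu)$ be the resulting objective. The bound in [15, Corollary 4.3] is $\tilde E-E=O(\mu)$.

COROLLARY 3.5. *There is a linear shock with $l$ factors such that $\tilde E(x,\mu)-E(x)=o(\mu)$ as $\mu\downarrow0$, for each $x$, $f$, $\rho$ and $H\in\mathcal H(\Gamma)$, if and only if $l\ge\operatorname{td}(\Gamma)$.*

*Proof.* Write $\tilde F=F(x,\tilde y,t)$. Strong monotonicity and complementarity give

$$\alpha\|\tilde y-y\|^2\le(\tilde y-y)^T(\tilde F-F)\le n\mu^2/4.\tag{9}$$

If $l\ge\operatorname{td}(\Gamma)$, the shock constructed above makes $F$ nondegenerate. For almost every $t$, strict complementarity holds, and the implicit function theorem applied to $y_kF_k=\mu^2/4$ gives $\tilde y-y=O(\mu^2)$. By (9) and dominated convergence, $\tilde E-E=o(\mu)$.

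If $l<\operatorname{td}(\Gamma)$, consider the program of Proposition 3.2(i) at $x=0$. By (9), $\tilde y_W$ stays away from zero, so $\tilde F_W=O(\mu^2)$. Then (7) gives $v_{k_0}^2\tilde F_{k_0}=\tilde y_{k_0}+O(\mu^2)$. Hence $\tilde y_{k_0}=|v_{k_0}|\mu/2+O(\mu^2)$ uniformly on $\mathcal T$, and the error is of exact order $\mu$. ∎

## 4. Nonlinear shocks.

We now allow any smooth $\varphi$. For the lower bounds, we bend a kink of the equilibrium so that it contains a piece of the image of the shock. Given $\varphi$ and $\rho$, fix a point $t_0$ at which the rank of $\nabla\varphi$ is largest over the open set $\{\rho>0\}$. The rank is constant near $t_0$.

LEMMA 4.1. *Suppose that $v^T\nabla\varphi(t_0)=0$ and that $M$ is positive definite with $M^Tv=e_i$. For every sufficiently small $\delta>0$ there are $H$ and $f$, with $m=1$ and $\|\nabla_yH-M\|\le\delta$ everywhere, such that $E(x)=x_+$ near $0$. If $M$ is symmetric, so is $\nabla_yH$.*

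*Proof.* Put $q(t)=\varphi(t_0)-\varphi(t)$. By the constant rank theorem, $q$ maps a neighborhood of $t_0$ into a submanifold to which $v$ is normal at $0$. Hence there is a smooth $\psi:\mathbb R^n\to\mathbb R$ with $\nabla\psi(0)=v$ and $\psi(q(t))=0$ near $t_0$.

Let $\Theta(q)$ be the primitive of $\psi(q)-v^Tq$ in the variable $q_i$ which vanishes at $q_i=0$. It vanishes to third order at $0$. Let $\chi$ be a smooth compactly supported function equal to one near $0$. Then $\Theta_\eta(q)=\chi(q/\eta)\Theta(q)$ has Hessian $O(\eta)$, uniformly in $q$. Define
$$Y(q)=e-e_i+M^{-1}q+\nabla\Theta_\eta(q).$$
For small $\eta$, this mapping is strongly monotone, and hence a diffeomorphism of $\mathbb R^n$. Its inverse has Jacobian $M+O(\eta)$, which is symmetric if $M$ is. Since $e_i^TM^{-1}=v^T$, we have $Y_i=\psi$ near $0$.

Set $H(x,y)=Y^{-1}(y-xe_i)-\varphi(t_0)$. The only zero of $F(x,\cdot,t)$ is $Y(q(t))+xe_i$, and for $t$ near $t_0$ its $i$th coordinate is $x$. In particular $y(0,t_0)=e-e_i$, so $y_k(x,t)>0$ for $k\ne i$ and $(x,t)$ near $(0,t_0)$.

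Consider such a pair $(x,t)$. If $x\ge0$, the zero of $F$ is nonnegative and is therefore the equilibrium. If $x<0$, then $y_i(x,t)=0$, since otherwise $F=0$ and $y_i=x<0$. Thus $y_i(x,t)=x_+$. Take $f=\theta(t)y_i$, where $\theta$ is smooth, is supported near $t_0$, and satisfies $\int\theta\rho\,dt=1$. ∎

Let $\mathcal H_{\rm sym}(\Gamma)$ consist of the members of $\mathcal H(\Gamma)$ with symmetric $\nabla_yG$. For these, (1) is a bilevel program with a strongly convex lower level. By Theorem 3.4(i), this class also needs $\operatorname{td}(\Gamma)$ linear factors.

THEOREM 4.2. *Let $\Gamma$ have clique number $\omega$ and maximum degree $\Delta$.*

(i) *No smooth shock with fewer than $\omega$ factors is $C^1$-regularizing for $\mathcal H_{\rm sym}(\Gamma)$.*

(ii) *For all sufficiently large $K$, almost every polynomial shock of degree at most $K$ with $\omega+1$ factors is $C^1$-regularizing for $\mathcal H_{\rm sym}(\Gamma)$. The same holds for $\mathcal H(\Gamma)$ with $\Delta+2$ factors.*

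*Proof.* Part (i). Put $H_k=y_k$ outside a largest clique. This reduces the question to the complete graph with $n=\omega>l$. Choose $v\ne0$ with $v^T\nabla\varphi(t_0)=0$. After a change of sign, $v_i>0$ for some $i$. Apply Lemma 4.1 to
$$M=\frac{e_ie_i^T}{v_i}+I-\frac{vv^T}{\|v\|^2},$$
which is symmetric and positive definite and satisfies $Mv=e_i$.

Part (ii). Put $w=\omega$ in the symmetric case and $w=\Delta+1$ in the general case, so that $l=w+1$. The Taylor polynomials of degree $K$ of the mappings $u\mapsto H(x,y+u)$ all lie in one linear space $\mathcal W_K$ of dimension $O(K^w)$. Indeed, the price term contributes $K+1$ coefficients, and each $G_k$ depends on at most $\Delta+1$ coordinates of $y$. In the symmetric case $G=\nabla_y\Psi$ for a scalar function $\Psi$, and the variables of each monomial in the Taylor series of $\Psi(x,\cdot)$ form a clique.

Let $\varphi$ have degree at most $K$, and suppose that $F$ fails to be nondegenerate for some $H$ in the class. Then some $g_k^A(x,\cdot)$ vanishes on a set of positive measure. At a density point $t_1$ of this set its whole Taylor series vanishes. Otherwise the lowest order term would make it nonzero in an open cone near $t_1$.

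Put $B=A\cup\{k\}$. Let $\hat u(s)$ be the Taylor polynomial of degree $K$ of $y^A(x,t_1+s)-y^A(x,t_1)$. Let $\hat H\in\mathcal W_K$ be that of $H(x,y^A(x,t_1)+\cdot)$. Whether or not $k\in A$, the components of $\hat u$ outside $B\setminus\{k\}$ vanish, and $F_B(x,y^A(x,t),t)$ has zero Taylor series at $t_1$. Hence

$$\varphi_B(t_1+s)=-\big[\hat H_B(\hat u(s))\big]_{\le K},$$

where the bracket denotes truncation to degree $K$.

Write $n_K=\binom{K+l}{l}$. We have expressed the $|B|n_K$ coefficients of $\varphi_B$ through a polynomial mapping of $(\hat H,\hat u,t_1)$ which depends only on the class and on $B$, $k$ and $K$. Its domain has dimension at most
$$\dim\mathcal W_K+(|B|-1)n_K+l .$$
Since $n_K$ grows like $K^{w+1}$, this is less than $|B|n_K$ for large $K$, and the image has measure zero. There are finitely many pairs $(B,k)$. So almost every $\varphi$ makes $F$ nondegenerate for all $H$ in the class simultaneously, and Proposition 2.1 applies. ∎

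## 5. Well conditioned programs.

Condition (6) makes the interactions weak after a change of units, but it does not bound the condition number in the given units. We now impose such a bound and drop the graph. For $\kappa>1$, let $\mathcal C(n,\kappa)$ consist of all $H$ for which there are constants $0<\alpha\le L<\kappa\alpha$ with
$$u^T\nabla_yH(x,y)u\ge\alpha\|u\|^2,\qquad\|\nabla_yH(x,y)\|\le L\qquad\text{for all }x,y,u .$$

THEOREM 5.1.

(i) *If $l<n(1-\kappa^{-2})$, then for every smooth shock with $l$ factors and every $\rho$ there are $H\in\mathcal C(n,\kappa)$ and $f$, with $m=1$, such that $E(x)=x_+$ near $0$.*

(ii) *If $l\ge n(1-\kappa^{-2})$, then some linear shock with $l$ factors is $C^1$-regularizing for $\mathcal C(n,\kappa)$.*

(iii) *For every $\kappa>1$ and $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $l\ge n(1-\kappa^{-2}+\varepsilon)$, then some linear shock with $l$ factors is $C^{\lfloor cn\rfloor}$-regularizing for $\mathcal C(n,\kappa)$.*

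*Proof.* Part (i). Choose $t_0$ as in section 4, and let $Q$ be the orthogonal projector onto $\ker\nabla\varphi(t_0)^T$. Its trace is at least $n-l>n\kappa^{-2}$, so $Q_{ii}>\kappa^{-2}$ for some $i$. The unit vector $v=Qe_i/\|Qe_i\|$ has $v_i=\sqrt{Q_{ii}}>1/\kappa$.

Let $M^T$ rotate $v$ to $e_i$ in the plane they span and fix the orthogonal complement; take $M=I$ if $v=e_i$. Then $\|M\|=1$ and $u^TMu\ge v_i\|u\|^2$. Apply Lemma 4.1 with $\delta$ so small that $1+\delta<\kappa(v_i-\delta)$.

For (ii) and (iii) we may assume that $d:=n-l>0$, since otherwise we can take $\ker D^T=\{0\}$. If $v\neq0$ and the products $v_k(M^Tv)_k$ vanish outside a set $J$, then
$$\alpha\|v\|^2\le v_J^T(M^Tv)_J\le L\|v_J\|\,\|v\|,$$
and so $\|v_J\|>\|v\|/\kappa$. By Theorem 2.3, it is enough to find a subspace of dimension $d$, to serve as $\ker D^T$, on which

$$\|v_J\|\le\|v\|/\kappa\qquad\text{whenever }|J|\le r.\tag{10}$$

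Part (ii). By Horn's theorem [9], any vector majorized by a list of real numbers is the diagonal of a real symmetric matrix having those numbers as eigenvalues. So there is an orthogonal projector of rank $d$ with all diagonal entries equal to $d/n\le\kappa^{-2}$. Its range satisfies (10) with $r=1$.

Part (iii). Take the span of the first $d$ columns of a uniformly distributed orthogonal matrix. Any $r$ rows of that matrix are distributed as $(XX^T)^{-1/2}X$, where $X$ is an $r\times n$ standard Gaussian matrix.

We use the following bounds from [5, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $\sigma_{\max}>\sqrt b+\sqrt a+u$ and $\sigma_{\min}<\sqrt b-\sqrt a-u$ has probability at most $\exp(-u^2/2)$. Apply the first bound to the first $d$ columns of $X$, transposed if necessary, and the second to $X$. Take $u^2=2\log\big(4\binom nr\big)$. A union bound shows that, with probability at least $1/2$,

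$$\frac{\|v_J\|}{\|v\|}\le\frac{\sqrt d+\sqrt r+u}{\sqrt n-\sqrt r-u}$$

for all $|J|=r$ and all nonzero $v$ in the subspace, provided the denominator is positive. For $r=\lfloor cn\rfloor$,
$$(\sqrt r+u)/\sqrt n\le\sqrt c+\sqrt{2c(1-\log c)}+o(1).$$
Since $d/n\le\kappa^{-2}-\varepsilon$, condition (10) holds for small $c$ and large $n$. ∎

## Appendix.

*Proof of Lemma* 2.2. If there are no functions $g_k$, then $Z$ is smooth. Otherwise we use induction on $r$. For each $x$ the zero set of $g_k(x,\cdot)$ has measure zero, so $Z$ is continuous by dominated convergence. This settles $r=1$.

Let $r\ge2$. By a partition of unity we may shrink $\Omega$ so that, for every $k$, the functions $(x,g_k,\tau)$ are coordinates on $\Omega$. Here $\tau$ is $t$ with one suitable entry deleted. Let $g_{hk}$ denote $g_h$ in these coordinates. Any $r-1$ or fewer of the gradients $\nabla_\tau g_{hk}$, $h\ne k$, are linearly independent. If $l=1$, then $n=1$, and the integrals in $\tau$ below are evaluations.

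Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The smooth functions $Z_\eta=\int a\prod_k\zeta(g_k/\eta)\,dt$ converge pointwise to $Z$ as $\eta\downarrow0$. Differentiation and the substitution $g_k=\eta s$ give

$$
\partial_{x_i}Z_\eta=\int\partial_{x_i}a\prod_k\zeta(g_k/\eta)\,dt
+\sum_k\iint\zeta'(s)\,a_k(x,\eta s,\tau)\prod_{h\ne k}\zeta\Big(\frac{g_{hk}(x,\eta s,\tau)}{\eta}\Big)\,d\tau\,ds .
$$

Here $a_k$ is $a\,\partial_{x_i}g_k$ times the absolute Jacobian of the change of coordinates, so it is smooth with compact support. The zero sets of $g_{hk}(x,0,\cdot)$ have measure zero. Hence the right-hand side converges, pointwise and boundedly, to

$$
\int\partial_{x_i}a\prod_k\mathbf 1_{\{g_k>0\}}\,dt+\sum_k\int a_k(x,0,\tau)\prod_{h\ne k}\mathbf 1_{\{g_{hk}(x,0,\tau)>0\}}\,d\tau .
$$

By induction, this limit is of class $C^{r-2}$. Integration in $x_i$ shows that it equals $\partial_{x_i}Z$. Thus $Z\in C^{r-1}$. ∎

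*Proof of Proposition* 3.2(ii). Since $\sum_{k\in J}v^k=v\in\ker D^T$, the definition in (7) gives

$$x=\sum_{k\in J}\lambda_k\ell_k(x,t),\qquad\lambda_k:=v_{k_0}/v_k\ne0.\tag{11}$$

The affine mapping $\ell:\mathbb R\times\mathbb R^l\to\mathbb R^J$ is onto. Indeed, suppose that $\sum_k\gamma_k\ell_k$ is constant. The coefficient of $x$ gives $\gamma_{k_0}=0$. Then $\sum_k\gamma_kv_kv^k$ lies in $\ker D^T$ and its support has fewer than $j$ components. By the choice of $j$ it is zero, so $\gamma=0$.

Let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to one near $0$. The image of the measure $\chi(x)\rho(t)\,dx\,dt$ under $\ell$ has a density $a\in C_c^\infty(\mathbb R^J)$. Moreover $a(0)>0$, because $\ell(0,t_0)=0$ and $\rho(t_0)>0$.

Put $Z_0=P_U$ and $Z_1=E$. For $\nu\in\{0,1\}$, let $N=(1+\nu)j$. By (8) and (11),

$$
\int\chi(x)Z_\nu(x)\exp(-\mathrm i\xi x)\,dx=\int_{\mathbb R^J_+}a(s)\prod_{k\in J}s_k^\nu\exp(-\mathrm i\xi\lambda_ks_k)\,ds .
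$$

Integrate by parts $\nu+2$ times in each variable. In the variable $s_k$, the leading boundary term is evaluation of $a$ at $s_k=0$, multiplied by $(\mathrm i\xi\lambda_k)^{-1-\nu}$. Every other term carries a factor $\xi^{-2-\nu}$. As $|\xi|\to\infty$, the integral is therefore

$$C(\mathrm i\xi)^{-N}+O(|\xi|^{-N-1}),\qquad C=a(0)\prod_{k\in J}\lambda_k^{-1-\nu}\ne0 .$$

The function $h(x)=\mathbf 1_{\{x>0\}}x^{N-1}\exp(-x)/(N-1)!$ has Fourier transform $(1+\mathrm i\xi)^{-N}$. So the transform of $\chi Z_\nu-Ch$ is $O(|\xi|^{-N-1})$, and $\chi Z_\nu-Ch$ agrees almost everywhere with a $C^{N-1}$ function. Since the derivative of $h$ of order $N-1$ jumps at $0$, we conclude that $Z_\nu\notin C^{N-1}$. ∎
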